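\documentclass[12pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand\mbH{{\mathbb H}}
\newcommand\mbR{{\mathbb R}}
\newcommand\mbZ{{\mathbb Z}}
\newcommand\cS{{\mathcal S}}
\newcommand\cT{{\mathcal T}}
\newcommand\cN{{\mathcal N}}
\newcommand\bW{{\bf W}}
\newcommand\bQ{{\bf Q}}
\newcommand\hC{\widehat C}
\newcommand\hD{\widehat\Delta}
\newcommand\ot{\mathbin{\widetilde\otimes}}
\newcommand\toL{\xrightarrow{\mathcal L}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{An Elementary Proof of the Limit Theorems for Testing
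Separability of Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the limit theorems on which
Constantinou, Kokoszka and Reimherr based their test of separability.
It covers every lag, and both the null hypothesis and the alternative,
under the original condition of $L^4$--$m$--approximability. The
original argument differentiates the partial trace in a norm in which
this map is not continuous. Other arguments use a central limit theorem
in the trace norm, which can fail under the original condition. We take
partial traces before passing to the limit, so that only sample means
in Hilbert spaces occur. Two algebraic identities and one variance
calculation then reduce all the theorems to the central limit theorem
for iid real random variables.
\end{abstract}

\section{Introduction}\label{s:i}
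Suppose that on each day $n$ we record $S$ curves
$X_{n1}(t),\dots,X_{nS}(t)$, and that these panels form a stationary
sequence. Its autocovariance at lag $h$ is called {\em separable} if
\[
\text{Cov}(X_{ns}(t),X_{n+h,s'}(t'))=c_1(s,s')\,c_2(t,t').
\]
Constantinou, Kokoszka and Reimherr (2018), henceforth CKR, test this
property by comparing the sample autocovariance operator $\hC$ with the
normalized product of its two partial traces. Their Theorems 3.1--3.4
state that these estimators are jointly asymptotically normal, that the
test statistic has a weighted chi--square limit under separability, and
that it diverges otherwise.

CKR start from the central limit theorem (CLT) of Kokoszka and Reimherr
(2013) for $\hC$ in the Hilbert--Schmidt norm. They apply the delta
method twice, computing the derivatives as tensors of order up to
eight. Dette {\it et al.} (2022, Remark 3.6) point out that this
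argument is incomplete, because the partial trace over an infinite
dimensional space is not continuous in that norm. The known remedy is
to prove a CLT for $\hC$ in a stronger norm. Aston {\it et al.} (2017)
treat iid data using the trace norm CLT of Mas (2006), under a
summability condition on the coordinates. Dette {\it et al.} (2022)
establish a trace norm invariance principle for $\phi$--mixing data.
Dette {\it et al.} (2023) use the supremum norm, assuming H\"older
continuous paths, strong mixing and more than eight moments. Bagchi and
Dette (2020) avoid partial traces by using a different statistic. None
of these results gives the theorems of CKR under their own assumption.

The purpose of this paper is to show that no CLT in a stronger norm is
needed. The operator $\hC$ is an average of rank one operators, and on
such operators the trace norm and the Hilbert--Schmidt norm coincide.
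The partial traces of $\hC$ are therefore themselves averages of square
integrable, weakly dependent elements of a Hilbert space. Their
asymptotic normality follows directly from the Lindeberg--L\'evy
theorem. We need no derivatives, no weak convergence in non-Hilbert
spaces, and no limit theorem for martingales or for mixing or
$m$--dependent sequences. No result of CKR or of Kokoszka and Reimherr
(2013) is used.

Several ingredients have precedents. The algebraic step is a version of
the decomposition in the proof of Theorem 2.3 of Aston {\it et al.}
(2017). The bound \eqref{e:prod} for products follows H\"ormann and
Kokoszka (2010). That the CLT can hold for a linear image of a sum
without holding for the sum itself is familiar, for iid summands, from
the theory of type 2 operators; see Hoffmann-J{\o}rgensen and Pisier
(1976) and Zinn (1977). The CLT in Lemma~\ref{l:clt} is also known.
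Horv\'ath {\it et al.} (2013) obtain it by $m$--dependent
approximation, and Cerovecki and H\"ormann (2017) by martingale
approximation. Our proof of it is a variant of the blocking method of
Bernstein (1927), with blocks of fixed length and no gaps between them,
as in Newman (1980).

Section~\ref{s:ap} sets up the notation, and Section~\ref{s:da} states
the theorems. In Section~\ref{s:det}, we compare our covariance
formulas with those of CKR. Section~\ref{s:ex} shows that the theorems
cannot be obtained from a trace norm CLT. The complete proof is given
in Section~\ref{s:p} of the Supporting Information, and does not rely
on Sections \ref{s:det} and \ref{s:ex}.

\section{Assumptions and problem formulation}\label{s:ap}
All Hilbert spaces are real and separable. The observations $X_n$ take
values in $\mbH=\mbH_1\otimes\mbH_2$. For panels, $\mbH_1=\mbR^S$ and
$\mbH_2=L^2([0,1])$, but both factors may be infinite dimensional. We
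write $\cS(\mbH)$ for the space of Hilbert--Schmidt operators on
$\mbH$. Its norm, like every Hilbert space norm, is denoted by
$\|\cdot\|$. The space of trace class operators on $\mbH$ is $\cT$, and
$\|\cdot\|_\cT$ denotes the trace norm, on any Hilbert space. The
operator $x\otimes y:z\mapsto\langle y,z\rangle x$ satisfies
$\|x\otimes y\|_\cT=\|x\otimes y\|=\|x\|\,\|y\|$.

Fix orthonormal bases of $\mbH_1$ and $\mbH_2$. An element $x\in\mbH$
is then a matrix $(x_{ij})$, and $(x\otimes y)_{ijkl}=x_{ij}y_{kl}$.
For $A\in\cS(\mbH_1)$ and $B\in\cS(\mbH_2)$, the operator $A\ot B$ has
the entries $(A\ot B)_{ijkl}=A_{ik}B_{jl}$, so
$\|A\ot B\|=\|A\|\,\|B\|$. The partial traces and the trace of
$K\in\cT$ are
\[
(\Tr_1K)_{jl}=\sum_iK_{ijil},\qquad
(\Tr_2K)_{ik}=\sum_jK_{ijkj},\qquad
\Tr K=\sum_{i,j}K_{ijij}.
\]
These series converge absolutely, and
\begin{equation}\label{e:bound}
\max\{\|K\|,\ \|\Tr_1K\|,\ \|\Tr_2K\|,\ |\Tr K|\}\le\|K\|_\cT .
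\end{equation}
For $K=x\otimes y$, the three traces are $x^\top y$, $xy^\top$ and
$\langle x,y\rangle$, so this is the Cauchy--Schwarz inequality. The
general case follows from the singular value decomposition
$K=\sum_rx_r\otimes y_r$, in which $\sum_r\|x_r\|\,\|y_r\|=\|K\|_\cT$.

To describe the dependence, let $\{\varepsilon_n,n\in\mbZ\}$ be iid
elements of a measurable space, and let $\{\varepsilon_n^*\}$ be an
independent copy of this sequence. Put $\varepsilon_n'=\varepsilon_n$
for $n\ge1$ and $\varepsilon_n'=\varepsilon_n^*$ for $n\le0$. A prime
on a function of $\{\varepsilon_n\}$ denotes the same function of
$\{\varepsilon_n'\}$. We write $\nu_p(Y)=(\E\|Y\|^p)^{1/p}$.

\begin{definition}\label{d:approx}
A sequence $Y_n=g(\varepsilon_n,\varepsilon_{n-1},\dots)$, where $g$ is
a measurable function with values in a Hilbert space, is
{\em $L^p$--$m$--approximable} if
\[
\nu_p(Y_0)<\infty\qquad\text{and}\qquad
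\sum_{n\ge1}\nu_p(Y_n-Y_n')<\infty .
\]
\end{definition}

This notion is due to H\"ormann and Kokoszka (2010). It is equivalent
to Definition 2.1 of CKR, whose pair $(Z_n,Z_{n,M})$ has the
distribution of $(Z_{M+1},Z_{M+1}')$.

The lag $h\ge0$ is fixed, and we suppress it in the notation. Set
\[
\mu=\E X_0,\qquad C=\E[(X_0-\mu)\otimes(X_h-\mu)],\qquad \tau=\Tr C .
\]
If $\nu_2(X_0)<\infty$, then $C$ exists as a Bochner integral in $\cT$.

\begin{assumption}\label{a:main}
The sequence $\{X_n\}$ is $L^4$--$m$--approximable, and $\tau\ne0$.
\end{assumption}

The condition $\tau\neq0$ is implicit in CKR, who divide by $\tau$ to
define both the operator $C_1$ below and the limit covariances. For
$h=0$, it excludes only a constant $X_0$. The null hypothesis is
\[
H_0:\ C=A\ot B\quad\text{for some }A\in\cS(\mbH_1),\ B\in\cS(\mbH_2).
\]

\section{The test and its asymptotic justification}\label{s:da}
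The departure from separability is measured by
\[
\Delta=C_1\ot C_2-C,\qquad\text{where}\qquad
C_1=\tau^{-1}\Tr_2C,\quad C_2=\Tr_1C .
\]
Let $\hat\mu$ be the average of $X_1,\dots,X_N$, and let
\[
\hC=\frac1{N-h}\sum_{n=1}^{N-h}(X_n-\hat\mu)\otimes(X_{n+h}-\hat\mu).
\]
Replacing $C$ by $\hC$ defines $\hat\tau$, $\hC_1$, $\hC_2$ and $\hD$,
with $\hC_1=0$ if $\hat\tau=0$. The statistic of CKR is
\[
\widehat T=N\|\hD\|^2=N\|\hC_1\ot\hC_2-\hC\|^2 .
\]

All limit covariances have the same form. Put
$\xi_n=(X_{n-h}-\mu)\otimes(X_n-\mu)-C$. For a bounded linear map
$\Lambda$ from $(\cT,\|\cdot\|_\cT)$ into a Hilbert space, the long--run
covariance operator of the sequence $\{\Lambda\xi_n\}$ is
\begin{equation}\label{e:Sigma}
\Sigma_\Lambda=\sum_{k\in\mbZ}\E[\Lambda\xi_0\otimes\Lambda\xi_k].
\end{equation}

\begin{proposition}\label{p:main}
Let Assumption~\ref{a:main} hold. For every such $\Lambda$, the series
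\eqref{e:Sigma} converges absolutely in the trace norm, and
\[
\sqrt N\,\Lambda(\hC-C)\toL\cN(0,\Sigma_\Lambda).
\]
\end{proposition}

The map $\Lambda$ need not be continuous in the Hilbert--Schmidt norm.
By \eqref{e:bound}, the proposition applies to $\Tr$, to $\Tr_1$, and
to the maps
\begin{align*}
M_1K&=\tau^{-1}\{\Tr_2K-(\Tr K)\,C_1\},\\
MK&=(M_1K,\ \Tr_1K,\ K)\ \in\ \cS(\mbH_1)\oplus\cS(\mbH_2)\oplus\cS(\mbH),\\
LK&=(M_1K)\ot C_2+C_1\ot(\Tr_1K)-K\ \in\ \cS(\mbH).
\end{align*}
The following theorems are those of CKR, with the same numbers. The
first two do not require $H_0$.

\begin{theorem}\label{t:1}
If Assumption~\ref{a:main} holds, then, with $\bW=\Sigma_M$,
\[
\sqrt N\,(\hC_1-C_1,\ \hC_2-C_2,\ \hC-C)\toL\cN(0,\bW).
\]
\end{theorem}

\begin{theorem}\label{t:2}
If Assumption~\ref{a:main} holds, then, with $\bQ=\Sigma_L$,
\[
\sqrt N\,(\hD-\Delta)\toL\cN(0,\bQ).
\]
\end{theorem}

The last two theorems give the null distribution and the consistency of
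the test.

\begin{theorem}\label{t:3}
If Assumption~\ref{a:main} and $H_0$ hold, then $\Delta=0$ and
\[
\widehat T\toL\sum_r\gamma_rZ_r^2,
\]
with $\gamma_r$ the eigenvalues of $\bQ$ and $Z_r$ independent
$\cN(0,1)$ variables.
\end{theorem}

\begin{theorem}\label{t:4}
If Assumption~\ref{a:main} holds and $\Delta\ne0$, then
$\widehat T=N\|\Delta\|^2+O_P(N^{1/2})$. In particular,
$\widehat T\to\infty$ in probability.
\end{theorem}

\section{Details of the limit covariances}\label{s:det}
We check here that $\bW$ and $\bQ$ are the operators of CKR. The linear
map $F(A,B,K)=A\ot C_2+C_1\ot B-K$ is bounded between Hilbert spaces,
and $L=FM$. Hence $\bQ=F\bW F^*$, which is their formula (A.7). They
evaluate it as a sum of nine terms, one for each block of $\bW$.
Formula \eqref{e:Sigma} gives $\bQ$ directly from the single sequence
$\{L\xi_n\}$.

Their formula (A.6) reads $\bW=M\Gamma M^*$, where $\Gamma$ is the
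long--run covariance of $\{\xi_n\}$ in $\cS(\mbH)$. Our $M_1$ is the
map given in their Remark A.2. (Their display (A.4) has a slip: it
keeps one diagonal entry of $\Tr_2C$ where the quotient rule produces
the whole matrix.) If $\Lambda$ is bounded on $\cS(\mbH)$, then
\eqref{e:Sigma} gives $\Sigma_\Lambda=\Lambda\Gamma\Lambda^*$, so the
two formulas for $\bW$ agree in finite dimensions.

In infinite dimensions, $M$ is in general unbounded on $\cS(\mbH)$, and
$M\Gamma M^*$ can be understood as the limit of its truncations. Let
$\Pi_J$ set to zero all entries $K_{ijkl}$ having an index larger than
$J$. Then
\[
(M\Pi_J)\,\Gamma\,(M\Pi_J)^*=\Sigma_{M\Pi_J}\to\Sigma_M
\quad\text{in the trace norm, as }J\to\infty .
\]
Indeed, the $\Pi_J$ are contractions of $\cT$ which converge pointwise
to the identity, as the singular value decomposition shows. Each term
of \eqref{e:Sigma} thus converges, by dominated convergence. By
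\eqref{e:cov} and \eqref{e:prod} below, the terms have a summable bound
that does not depend on $J$.

\section{An example}\label{s:ex}
A trace norm CLT for $\hC$ can fail under Assumption~\ref{a:main} and
$H_0$, even for independent Gaussian panels. Take $h=0$, and let the
$X_n$ be iid Gaussian elements of $\mbR^S\otimes L^2([0,1])$ with
$C=I\ot B$, where $B$ has the eigenvalues $j^{-5/4}$, $j\ge1$. The
ordered eigenvalues of $C$ satisfy $\lambda_j\ge j^{-5/4}$. The
orthogonal projection $P$ onto the range of $\hC$ has rank at most $N$,
so $\Tr(PC)\le\lambda_1+\dots+\lambda_N$. Consequently,
\[
\|\hC-C\|_\cT\ge\Tr\{(I-P)(C-\hC)\}=\Tr\{(I-P)C\}
\ge\sum_{j>N}\lambda_j\ge4(N+1)^{-1/4}.
\]
Thus $\sqrt N\|\hC-C\|_\cT\to\infty$ for every realization, while
Theorems \ref{t:1}--\ref{t:3} apply.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}%
\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
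\item Aston, J.~A.~D., Pigoli, D. and Tavakoli, S. (2017). Tests for
separability in nonparametric covariance operators of random surfaces.
{\em Ann. Statist.} {\bf 45}, 1431--1461.
\item Bagchi, P. and Dette, H. (2020). A test for separability in
covariance operators of random surfaces. {\em Ann. Statist.} {\bf 48},
2303--2322.
\item Bernstein, S. (1927). Sur l'extension du th\'eor\`eme limite du
calcul des probabilit\'es aux sommes de quantit\'es d\'ependantes.
{\em Math. Ann.} {\bf 97}, 1--59.
\item Billingsley, P. (1999). {\em Convergence of Probability
Measures}, 2nd edn. Wiley.
\item Cerovecki, C. and H\"ormann, S. (2017). On the CLT for discrete
Fourier transforms of functional time series. {\em J. Multivariate
Anal.} {\bf 154}, 282--295.
\item Constantinou, P., Kokoszka, P. and Reimherr, M. (2018). Testing
separability of functional time series. {\em J. Time Ser. Anal.}
{\bf 39}, 731--747. Cited with the numbering of arXiv:1801.05466.
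\item Dette, H., Dierickx, G. and Kutta, T. (2022). Quantifying
deviations from separability in space-time functional processes.
{\em Bernoulli} {\bf 28}, 2909--2940. Cited with the numbering of
arXiv:2003.12126.
\item Dette, H., Dierickx, G. and Kutta, T. (2023). Testing
separability for continuous functional data. arXiv:2301.04487.
\item Hoffmann-J{\o}rgensen, J. and Pisier, G. (1976). The law of large
numbers and the central limit theorem in Banach spaces. {\em Ann.
Probab.} {\bf 4}, 587--599.
\item H\"ormann, S. and Kokoszka, P. (2010). Weakly dependent
functional data. {\em Ann. Statist.} {\bf 38}, 1845--1884.
\item Horv\'ath, L., Kokoszka, P. and Reeder, R. (2013). Estimation of
the mean of functional time series and a two-sample problem. {\em J. R.
Stat. Soc. B} {\bf 75}, 103--122.
\item Kokoszka, P. and Reimherr, M. (2013). Asymptotic normality of the
principal components of functional time series. {\em Stochastic
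Process. Appl.} {\bf 123}, 1546--1562.
\item Mas, A. (2006). A sufficient condition for the CLT in the space
of nuclear operators: application to covariance of random functions.
{\em Statist. Probab. Lett.} {\bf 76}, 1503--1509.
\item Newman, C.~M. (1980). Normal fluctuations and the FKG
inequalities. {\em Comm. Math. Phys.} {\bf 74}, 119--128.
\item Zinn, J. (1977). A note on the central limit theorem in Banach
spaces. {\em Ann. Probab.} {\bf 5}, 283--286.
\end{list}}

\newpage
\centerline{\Large\bf Supporting Information}
\appendix

\section{Proofs of the results of Section~\ref{s:da}}\label{s:p}
We use the Lindeberg--L\'evy CLT, the Cram\'er--Wold device, Slutsky's
lemma, the continuous mapping theorem, and the following
{\em approximation principle} (Billingsley, 1999, Theorem 3.2). If
$\eta_{N,b}\toL\eta_b$ as $N\to\infty$ for each $b$, if
$\eta_b\toL\eta$ as $b\to\infty$, and if
$\lim_b\limsup_N\E\|\zeta_N-\eta_{N,b}\|^2=0$, then $\zeta_N\toL\eta$.

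\begin{lemma}\label{l:clt}
Let $\{Y_n\}$ be $L^2$--$m$--approximable with mean zero, and put
$U_N=Y_1+\dots+Y_N$. Then $\Sigma=\sum_{k\in\mbZ}\E[Y_0\otimes Y_k]$
converges absolutely in the trace norm, and
$N^{-1/2}U_N\toL\cN(0,\Sigma)$.
\end{lemma}

\begin{proof}
Put $\delta_k=\nu_2(Y_k-Y_k')$ and $\delta=\sum_{k\ge1}\delta_k$. A
square integrable function $V$ of
$\varepsilon_0,\varepsilon_{-1},\dots$ is independent of $Y_k'$, so
$\E[V\otimes Y_k]=\E[V\otimes(Y_k-Y_k')]$. By the Cauchy--Schwarz
inequality and stationarity, for $k\ge1$,
\begin{equation}\label{e:cov}
\|\E[V\otimes Y_{n+k}]\|_\cT\le\nu_2(V)\,\delta_k
\quad\text{if $V$ is a function of }
\varepsilon_n,\varepsilon_{n-1},\dots
\end{equation}
Taking $n=0$ and $V=Y_0$ proves the absolute convergence, since the
terms with indices $k$ and $-k$ are adjoint to each other. It follows
that, in the trace norm,
\begin{equation}\label{e:var}
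\Sigma_N:=\frac1N\E[U_N\otimes U_N]
=\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)\E[Y_0\otimes Y_k]\to\Sigma .
\end{equation}

{\em Real valued $Y_n$.} Fix a block length $b$, and condition each
block sum on the innovations of its own block:
\[
V_j=\E[\,U_{jb}-U_{(j-1)b}\mid
\varepsilon_{(j-1)b+1},\dots,\varepsilon_{jb}\,],\qquad j\ge1.
\]
The $V_j$ are iid with mean zero; let $v_b=\nu_2(V_1)$. With
$q=\lfloor N/b\rfloor$, the Lindeberg--L\'evy CLT gives
$N^{-1/2}\sum_{j\le q}V_j\toL\cN(0,v_b^2/b)$.

We have $V_1=\E[U_b'\mid\varepsilon_n,n\in\mbZ]$, because both sides
are obtained by integrating out the innovations with nonpositive
indices. Hence $\nu_2(U_b-V_1)\le\nu_2(U_b-U_b')\le\delta$, and
\eqref{e:var} yields $v_b^2/b\to\Sigma$ as $b\to\infty$.

For $j\le q$, consider $\E[V_jU_N]=\sum_{n\le N}\E[V_jY_n]$. The terms
preceding block $j$ vanish, by independence. The terms in block $j$ add
up to $v_b^2$, by the definition of $V_j$. The later terms add up to at
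most $\delta v_b$ in absolute value, by \eqref{e:cov}. Thus
$\E[V_jU_N]\ge v_b^2-\delta v_b$, and expanding the square gives
\[
\frac1N\E\Big(U_N-\sum_{j\le q}V_j\Big)^2
\le\Sigma_N-\frac qN\,(v_b^2-2\delta v_b)
\ \xrightarrow[N\to\infty]{}\
\Sigma-\frac{v_b^2}b+\frac{2\delta v_b}b .
\]
The last expression tends to zero as $b\to\infty$, so the approximation
principle proves the claim.

{\em General $Y_n$.} By \eqref{e:var}, $\Sigma$ is symmetric,
nonnegative and trace class. Let $\{e_r\}$ be an orthonormal basis with
$\Sigma e_r=\gamma_re_r$. For independent $\cN(0,1)$ variables $Z_r$,
the series
\begin{equation}\label{e:KL}
G=\sum_r\gamma_r^{1/2}Z_re_r
\end{equation}
converges in mean square and has the law $\cN(0,\Sigma)$. Let $P_J$ be
the orthogonal projection onto the span of $e_1,\dots,e_J$. The real
case, applied to the sequences $\langle Y_n,x\rangle$, and the
Cram\'er--Wold device give $N^{-1/2}P_JU_N\toL P_JG$. By \eqref{e:var},
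\[
\frac1N\E\|U_N-P_JU_N\|^2=\Tr\{(I-P_J)\Sigma_N\}
\ \xrightarrow[N\to\infty]{}\ \sum_{r>J}\gamma_r .
\]
This tends to zero as $J\to\infty$, so the approximation principle
gives $N^{-1/2}U_N\toL G$.
\end{proof}

\paragraph{Proof of Proposition~\ref{p:main}}
Subtracting $\mu$ from the data changes none of $C$, $\hC$, $\xi_n$, so
let $\mu=0$. Denote by $c$ the operator norm of $\Lambda$. The element
$Y_n=\Lambda\xi_n$ is a function of
$\varepsilon_n,\varepsilon_{n-1},\dots$, with $\E Y_n=0$ and
$\nu_2(Y_n)\le2c\,\nu_4(X_0)^2$. Since
\[
\|x\otimes y-x'\otimes y'\|_\cT\le\|x-x'\|\,\|y\|+\|x'\|\,\|y-y'\|,
\]
the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:prod}
\nu_2(Y_n-Y_n')\le c\,\nu_4(X_0)
\{\nu_4(X_{n-h}-X_{n-h}')+\nu_4(X_n-X_n')\}.
\end{equation}
This is summable over $n\ge1$, so Lemma~\ref{l:clt} applies to
$\{Y_n\}$. Let $\hat\mu_-$ and $\hat\mu_+$ be the averages of the first
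and of the last $N-h$ observations. Then
\[
\Lambda(\hC-C)=\frac1{N-h}\sum_{n=h+1}^NY_n
+\Lambda(\hat\mu\otimes\hat\mu-\hat\mu_-\otimes\hat\mu
-\hat\mu\otimes\hat\mu_+).
\]
By Lemma~\ref{l:clt} applied to $\{X_n\}$, each of $\hat\mu$,
$\hat\mu_-$, $\hat\mu_+$ is $O_P(N^{-1/2})$. The last term is
therefore $O_P(N^{-1})$, and Slutsky's lemma completes the proof. (If
the data are centered by a known mean, this term is absent.)\qed

\paragraph{Proof of Theorems~\ref{t:1} and \ref{t:2}}
Put $D=\hC-C$. By Proposition~\ref{p:main}, the quantities
$\hat\tau-\tau=\Tr D$, $\hC_2-C_2=\Tr_1D$ and $M_1D$ are
$O_P(N^{-1/2})$. We may thus work on the event $\hat\tau\ne0$, whose
probability tends to one, and $\rho:=\tau/\hat\tau=1+O_P(N^{-1/2})$.
Since $M_1C=0$ and $M_1\hC=\rho^{-1}(\hC_1-C_1)$,
\begin{equation}\label{e:id}
\hC_1-C_1=\rho\,M_1D .
\end{equation}
Hence $(\hC_1-C_1,\hC_2-C_2,\hC-C)=MD+O_P(N^{-1})$, and
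Theorem~\ref{t:1} follows from Proposition~\ref{p:main} with
$\Lambda=M$. By \eqref{e:id} again,
\begin{align*}
\hD-\Delta&=(\hC_1-C_1)\ot\hC_2+C_1\ot(\hC_2-C_2)-D\\
&=LD+(M_1D)\ot(\rho\,\hC_2-C_2)=LD+O_P(N^{-1}),
\end{align*}
and Theorem~\ref{t:2} follows with $\Lambda=L$.\qed

\paragraph{Proof of Theorem~\ref{t:3}}
If $C_{ijkl}=A_{ik}B_{jl}$, then $C_{ijkl}C_{pqpq}=C_{iqkq}C_{pjpl}$.
Summing over $p$ and $q$ gives $\tau C=(\Tr_2C)\ot(\Tr_1C)$, that is,
$\Delta=0$. By Theorem~\ref{t:2} and the continuous mapping theorem,
$\widehat T\toL\|G\|^2=\sum_r\gamma_rZ_r^2$, where $G$ is given by
\eqref{e:KL} with $\Sigma=\bQ$.\qed

\paragraph{Proof of Theorem~\ref{t:4}}
By Theorem~\ref{t:2}, $\|\hD-\Delta\|=O_P(N^{-1/2})$, so
\[
\widehat T=N\|\Delta\|^2+2N\langle\Delta,\hD-\Delta\rangle
+N\|\hD-\Delta\|^2=N\|\Delta\|^2+O_P(N^{1/2}).
\]
Since $\Delta\ne0$, this tends to infinity in probability.\qed

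\end{document}
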